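\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{A Square-Root Law for Cardinality Penalties on Two-Dimensional Annealers, and the Qubit Cost of Sparsest $k$-Subgraph on Lattice Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On graphs that fit the hardware of a quantum annealer, the Lagrangian QUBO relaxation of the sparsest $k$-subgraph problem needs no extra qubits but may be inexact. The exact quadratic relaxations need a clique embedding. We determine what is possible between these extremes. We allow any QUBO with auxiliary variables that reproduces the objective on all feasible vectors, has $N$ qubits on a two-dimensional lattice, and has couplers of size at most $M\ge1$. For large $n$-vertex graphs of bounded degree, with $k/n$ bounded away from $0$ and $1$, we prove that its penalty is within $O(M\sqrt{N/n}\,\sqrt{|e^Tx-k|})$ of a Lagrangian one. For graphs that fit an $L\times L$ lattice, and $M$ above a constant, we show that exactness costs $\Theta(L^2+L^3/M^2)$ qubits in the worst case. The upper bound combines an explicit counting network with an instance-dependent Lagrange multiplier. With non-negative penalties the cost is $\Theta(L^2+L^4/M^2)$. If the graph fills a constant fraction of the lattice and $k/n$ is bounded away from $0$ and $1$, we also determine the cost of each individual instance up to a factor $O(\log^2 n)$.
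\end{abstract}

{\small\noindent\textbf{Math. Subj. Class. (2020):} 90C27, 81P68}

\section{Introduction}

\subsection{Motivation and related work}

The sparsest $k$-subgraph (SkS) problem asks for $k$ vertices of a graph $G$ that induce as few edges as possible. It contains the stable set problem and is therefore NP-hard. If $G$ has $n$ vertices and adjacency matrix $A$, the problem reads
\begin{equation}\tag{SkS}\label{SkS}
m_k=\min\left\{\tfrac12x^TAx \mid e^Tx=k,\ x\in\{0,1\}^n\right\}.
\end{equation}
A quantum annealer accepts only quadratic unconstrained binary optimization (QUBO) problems, so the constraint has to be replaced by a penalty.

Bihani, Ku\v{z}el, Povh and Pucher~\cite{BKPP} studied the penalties
\begin{equation}\label{eq:AL}
\lambda(k-e^Tx)+\tfrac{\mu}{2}(e^Tx-k)^2 .
\end{equation}
They proved that suitable parameters with $\mu>0$ always give an exact relaxation. The Lagrangian case $\mu=0$ works only under a condition on the sequence $\{m_\ell\}$. Their experiments show the price of exactness. The quadratic term forces a clique embedding, which limited them to about $100$ vertices, while the Lagrangian relaxation could be run on subgraphs of the D-Wave topology with $500$ vertices.

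We ask whether, on such hardware graphs, some other penalty can be as cheap as the linear one and as reliable as the quadratic one. Two resources matter. One is the number of qubits. The other is the size of the largest coupler, since the device rescales all coefficients and a large coupler pushes the objective below the noise level. Ku\v{z}el, Koniorczyk and Povh~\cite{KKP} recently sharpened the bounds on $\lambda$ and $\mu$ and described how the penalty and the embedding chains use up the available range. They also note that earlier work on sparse penalties leaves open how this range should be divided between objective and constraint.

Auxiliary variables are the usual way to make a penalty sparse~\cite{Bian}. Lackey~\cite{Lackey} showed that without them, a cardinality penalty that is positive on all infeasible vectors needs a complete coupler graph. Vysko\v{c}il and Djidjev~\cite{VD} assembled cardinality penalties from unit-cell gadgets. Suda, Naito and Hasegawa~\cite{SNH} used switching networks with $O(n\log n)$ couplers before embedding. Closest to our construction is the work of Lucas~\cite{Lucas}, who laid out a tree of binary adders on $O(n)$ lattice qubits with bounded coefficients. This guarantees only a constant penalty, so scaling it to outweigh an objective of order $n$ takes couplers of order $n$.

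The lower bounds that we know concern penalties without auxiliary variables~\cite{Lackey}, or minor embeddings of a prescribed coupler graph~\cite[Section~2]{Lucas}. Ours allow arbitrary auxiliary variables and an arbitrary shape of the penalty. They use two classical ideas. One is to cut a layout along a short boundary, as in Thompson's area--time bounds~\cite{Thompson}. The other is the doubling argument of Hyers and Aoki for approximately additive functions~\cite{Hyers,Aoki}.

\subsection{Our contribution and outline}

We consider all QUBOs on two-dimensional hardware that, after minimizing over the auxiliary variables, agree with the objective on every feasible vector. Section~\ref{sec:model} gives the definitions. Let $N$ be the number of qubits and let $M\ge1$ bound the couplers. Our results are the following.

\begin{itemize}
\item We prove a square-root law (Theorem~\ref{thm:sqrt}). If $G$ has bounded degree, $n$ is large and $k/n$ is bounded away from $0$ and $1$, then every penalty is within $O(M\sqrt{N/n}\,\sqrt{|e^Tx-k|})$ of $\lambda(k-e^Tx)$ for some $\lambda$.

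\item We construct induced subgraphs of the square grid on which every exact relaxation has $NM^2=\Omega(n^{3/2})$, even if it is designed with knowledge of the optimum. An exact relaxation that reproduces the penalty~\eqref{eq:AL} on these graphs has $NM^2=\Omega(n^4)$ (Corollary~\ref{cor:grid}).

\item We attain the first bound on the Chimera graph. For graphs that fit an $L\times L$ lattice and $M$ above a constant, the worst-case number of qubits is $\Theta(L^2+L^3/M^2)$. The construction uses one multiplier, found from $O(\log L)$ exact solutions of the Lagrangian relaxation. For non-negative penalties the answer is $\Theta(L^2+L^4/M^2)$ (Theorem~\ref{thm:worst}).

\item We introduce a parameter $\sigma_k(G)$ that measures how badly the Lagrangian condition of~\cite{BKPP} fails. If, in addition, $n=\Theta(L^2)$ and $k/n$ is bounded away from $0$ and $1$, then each instance needs $n(1+\sigma_k(G)^2/M^2)$ qubits, up to a factor $O(\log^2n)$ (Theorem~\ref{thm:instance}).
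\end{itemize}

The lower bounds are in Section~\ref{sec:lower} and the construction is in Section~\ref{sec:upper}.

\subsection{Terminology and notation}

The graph $G=(V,E)$ is simple, with $V=\{1,\dots,n\}$. We write $e$ for the all-ones vector, $1_T$ for the incidence vector of $T\subseteq V$, and $f(x)=\frac12x^TAx$. A binary vector $x$ is \emph{feasible} if $e^Tx=k$. The integer $\Delta\ge1$ is an upper bound on the degrees of $G$, so $0\le m_{\ell+1}-m_\ell\le\Delta$, where $m_0=0$.

A graph is \emph{$c$-local} if its vertices can be placed in the cells of $\mathbb Z^2$, at most $c$ per cell, so that the cells of adjacent vertices differ by at most one in each coordinate. It has \emph{side} $L$ if only cells in $\{1,\dots,L\}^2$ are needed. Its degrees are at most $9c-1$. The square grid, the Chimera, Pegasus and Zephyr topologies~\cite{Pegasus,Zephyr}, and all their subgraphs are $c$-local for an absolute constant $c$.

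We fix an integer $c\ge2$ and a real $\varepsilon\in(0,\frac12]$. Implied constants depend only on $c$, $\varepsilon$ and $\Delta$.

\section{QUBO relaxations on two-dimensional hardware}\label{sec:model}

Consider a QUBO in $N$ binary variables, or \emph{qubits},
\[
F(z)=F_0+\sum_a h_az_a+\sum_{a<b}J_{ab}z_az_b,\qquad z=(x,y)\in\{0,1\}^n\times\{0,1\}^{N-n},
\]
and define its \emph{penalty} by
\[
p(x)=\min_yF(x,y)-f(x).
\]
We call $F$ a \emph{relaxation} of~\eqref{SkS} if $p(x)=0$ for every feasible $x$. It is \emph{exact} if $f(x)+p(x)>m_k$ for every infeasible $x$. Then every minimizer of $F$ yields a sparsest $k$-subgraph. These are the notions used in~\cite{BKPP}, extended to auxiliary variables.

We say that $F$ has \emph{range} $M$ if $|J_{ab}|\le M$ for all $a,b$. It is \emph{$c$-local} if its coupler graph, formed by the pairs with $J_{ab}\ne0$, is $c$-local.

Some condition on feasible vectors is necessary, since otherwise one could solve the instance beforehand and write the answer into the linear terms. We impose nothing else. The penalty may be negative, the $h_a$ may be arbitrarily large, and $F$ may depend on $G$ and $k$ in any way.

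We first record two standard facts about chains; see Choi~\cite{Choi1,Choi2}.

\begin{lem}\label{lem:chain}
Let $F$ be a QUBO with $\sum_b|J_{ab}|\le\gamma$ for every $a$. Extend each variable to a tree of copies rooted at that variable. Move each coupler to any pair of vertices of the two corresponding trees, and add $\gamma(z'-z'')^2$ for every tree edge $z'z''$. Then the minimum of the new QUBO over the non-root copies equals $F$.
\end{lem}

\begin{proof}
If all trees are constant, we recover $F$. A coupler can contribute a different value only if one of its two trees is not constant. Each such tree pays at least $\gamma$, and its couplers change by at most $\gamma$ in total.
\end{proof}

The \emph{crossbar} $\mathcal X_s$ has one horizontal and one vertical qubit in each cell of an $s\times s$ array. The two qubits of a cell are adjacent. Horizontal qubits are joined into paths along the rows, and vertical qubits along the columns. The crossbar is $2$-local and is a subgraph of the Chimera graph of side $s$. Pegasus and Zephyr contain Chimera graphs of proportional side~\cite{Pegasus,Zephyr}, so our upper bounds apply to defect-free versions of all three.

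\begin{lem}\label{lem:crossbar}
Let $F$ be a $c'$-local QUBO of side $s$ and range $M'$. There is a QUBO on $\mathcal X_{9c's}$ of range $18c'M'$ that contains the variables of $F$ and whose minimum over the other variables equals $F$.
\end{lem}

\begin{proof}
Label the variables with $1,\dots,9c'$ so that variables with the same label lie in distinct cells that are congruent modulo $3$ in both coordinates. Replace each cell by a $9c'\times9c'$ block of the crossbar. A variable with label $g$ receives the horizontal qubits in row $g$ of its block and of the blocks immediately to its left and right. It also receives the vertical qubits in column $g$ of its block and of the blocks immediately above and below.

These sets are disjoint trees. If two variables are adjacent, the horizontal arm of one crosses the vertical arm of the other, and the crossing provides a coupler. Apply Lemma~\ref{lem:chain} with $\gamma=9c'M'$.
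\end{proof}

The lower bounds use the geometry only through the next lemma. We write $\partial R$ for the set of edges with exactly one end in $R$.

\begin{lem}\label{lem:parts}
Let $H$ be a $c$-local graph on $N$ vertices.
\begin{itemize}
\item[(i)] If $H$ has side $s$ and its vertices are listed row by row, then every cut of the list is crossed by at most $9c^2s$ edges.
\item[(ii)] Suppose that $n$ vertices are marked. Let $1\le b\le n$ be an integer and let $q=\lfloor n/b\rfloor$. There are disjoint sets $R_1,\dots,R_q$, each with exactly $b$ marked vertices, such that
\[
\sum_{i}|\partial R_i|\le108c^2q\sqrt{Nb/n}.
\]
\end{itemize}
\end{lem}

\begin{proof}
For (i), every crossing edge has an end in the row of the last vertex before the cut. That row has at most $cs$ vertices, each of degree less than $9c$.

For (ii), let $s=\lceil\sqrt{Nb/n}\,\rceil\le2\sqrt{Nb/n}$. Tile the plane by $s\times s$ squares with a uniformly random shift. An edge joins different tiles with probability at most $2/s$, so for some shift there are at most $9cN/s$ such edges. List the vertices tile by tile, and row by row within each tile. Cut the list after the marked vertices number $b,2b,\dots,qb$, and let $R_1,\dots,R_q$ be the first $q$ pieces. By (i) and the inequality $N/s\le sn/b\le2sq$,
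\[
\sum_i|\partial R_i|\le2\left(9cN/s+9c^2sq\right)\le54c^2sq.\qedhere
\]
\end{proof}

\section{Lower bounds for the sparsest $k$-subgraph problem}\label{sec:lower}

\subsection{Local penalties are nearly Lagrangian}

In this subsection, $\varepsilon n\le k\le(1-\varepsilon)n$, and $F$ is a $c$-local relaxation with $N$ qubits, range $M\ge1$ and penalty $p$. Boundaries $\partial R$ are taken in the coupler graph of $F$.

We first show that the effect on $p$ of a change inside a region hardly depends on what lies outside. For $X\subseteq V$, write $x=(u,w)$ with $u\in\{0,1\}^X$ and $w\in\{0,1\}^{V\setminus X}$. Given $u,u',w,w'$ and a function $g$, put
\[
\square g=g(u,w)-g(u',w)-g(u,w')+g(u',w').
\]

\begin{lem}\label{lem:mixed}
Let $R$ be a set of qubits and let $X=\{v\in V\mid x_v\in R\}$. If $|X|\le\varepsilon n$, then
\[
|\square p|\le12\Delta^2(M|\partial R|+1)
\]
for all $u,u',w,w'$.
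\end{lem}

\begin{proof}
Let $\eta=M|\partial R|$ and $\Phi=f+p=\min_yF$. Deleting the couplers in $\partial R$ changes $F$ by at most $\eta$ and splits it into two independent parts. Hence $\Phi$ is within $\eta$ of a function $\Phi_1(u)+\Phi_2(w)$, and
\begin{equation}\label{eq:Phi}
|\square\Phi|\le4\eta\qquad\text{for all }u,u',w,w'.
\end{equation}

Let $\kappa$ be the number of edges of $G$ between $X$ and $V\setminus X$. We have $\square f=(u-u')^TA_{X,V\setminus X}(w-w')$, so $|\square f|\le\kappa$. It remains to bound $\kappa$.

A greedy choice gives an induced matching with at least $\kappa/(2\Delta^2)$ edges in the bipartite graph formed by these $\kappa$ edges. Keep an even number $2r\ge\kappa/(2\Delta^2)-1$ of them, say $a_ib_i$ with $a_i\in X$. Since $2r\le|X|\le\min\{k,n-k\}$, there is a set $W$ of $k-2r$ vertices outside $X\cup\{b_1,\dots,b_{2r}\}$. Let $u,u',w,w'$ be the incidence vectors of
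\[
\{a_i\mid i\le r\},\quad\{a_i\mid i>r\},\quad W\cup\{b_i\mid i\le r\},\quad W\cup\{b_i\mid i>r\},
\]
respectively. All four combinations are feasible, so for this choice $\square\Phi=\square f=2r$. By~\eqref{eq:Phi}, $\kappa\le2\Delta^2(4\eta+1)$. For arbitrary $u,u',w,w'$ we conclude that $|\square p|\le4\eta+\kappa\le12\Delta^2(\eta+1)$.
\end{proof}

We can now prove the square-root law. It does not assume that $F$ is exact.

\begin{thm}\label{thm:sqrt}
Let $G$ have $n\ge100/\varepsilon^2$ vertices and degrees at most $\Delta$, and let $\varepsilon n\le k\le(1-\varepsilon)n$. For every $c$-local relaxation with $N$ qubits and range $M\ge1$, there is $\lambda\in\mathbb R$ such that
\[
\left|p(x)-\lambda(k-e^Tx)\right|\le CM\sqrt{\frac Nn}\,\sqrt{|e^Tx-k|}\qquad\text{for all }x\in\{0,1\}^n,
\]
where $C$ depends only on $c$, $\varepsilon$ and $\Delta$.
\end{thm}

\begin{proof}
Put $K=M\sqrt{N/n}\ge1$. Let $t_0$ be the largest power of two not exceeding $\varepsilon^2n/100$.

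\emph{One scale.} Fix $t\in\{1,2,4,\dots,t_0\}$ and let $b=\lceil2t/\varepsilon\rceil\le3\varepsilon n/100$. Apply Lemma~\ref{lem:parts}(ii) to the coupler graph, marking $x_1,\dots,x_n$. Let $X_i\subseteq V$ be the $b$ vertices whose variables lie in $R_i$. Call $X_i$ \emph{good} if
\[
|\partial R_i|\le\frac4\varepsilon\cdot108c^2\sqrt{Nb/n}.
\]
At most $\varepsilon q/4$ of the $q$ sets are not good, and fewer than $b$ vertices lie in no set. Thus the good sets cover all but at most $\varepsilon n/2$ vertices. In particular, there are at least two of them. Since $\varepsilon n/(2q)\ge\varepsilon b/2\ge t$, we also obtain:
\begin{equation}\label{eq:hit}
\text{among any $\varepsilon n$ or more vertices, some $t$ lie in one good set.}
\end{equation}

A \emph{$t$-step} is a pair of binary vectors $(x,x+1_T)$, where $|T|=t$ and $T$ lies in a good set. Its \emph{increment} is $p(x+1_T)-p(x)$. We claim that there is a number $a_t$ such that
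\begin{equation}\label{eq:step}
\text{every $t$-step has increment }a_t+O(K\sqrt t).
\end{equation}
Take steps $(x,x+1_T)$ and $(x',x'+1_{T'})$ with $T\subseteq X_i$, $T'\subseteq X_j$ and $i\ne j$. Since $2b\le k-t\le n-2b$, there is a vector $x^0$ with $e^Tx^0=k-t$ that agrees with $x$ on $X_i$ and with $x'$ on $X_j$. By Lemma~\ref{lem:mixed},
\[
p(x+1_T)-p(x)=p(x^0+1_T)-p(x^0)+O(K\sqrt t)=-p(x^0)+O(K\sqrt t),
\]
because $x^0+1_T$ is feasible. The same holds for the second step, so the two increments differ by $O(K\sqrt t)$. Two steps in the same good set can both be compared with a step in another good set. This proves~\eqref{eq:step}.

\emph{All scales.} Let $t_1,\dots,t_r\in\{1,2,4,\dots,t_0\}$. If $e^Tx=k+\sum_it_i$, we can descend from $x$ to a feasible vector by steps of sizes $t_1,\dots,t_r$. Indeed, each vector on the way has at least $k\ge\varepsilon n$ ones, so~\eqref{eq:hit} applies. If $e^Tx=k-\sum_it_i$, we ascend in the same way, applying~\eqref{eq:hit} to the zeros. Hence
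\begin{equation}\label{eq:sum}
p(x)=\pm\sum_ia_{t_i}+O\Big(K\sum_i\sqrt{t_i}\Big)\qquad\text{if }e^Tx=k\pm\sum_it_i.
\end{equation}

For $2t\le t_0$, apply~\eqref{eq:sum} in two ways to a vector with $k+2t$ ones. This gives $a_{2t}=2a_t+O(K\sqrt t)$, that is,
\[
\frac{a_{2t}}{2t}-\frac{a_t}{t}=O\!\left(\frac K{\sqrt t}\right).
\]
Set $\lambda=-a_{t_0}/t_0$. Summing the geometric series yields $a_t=-\lambda t+O(K\sqrt t)$ for every $t\in\{1,2,4,\dots,t_0\}$.

Finally, write $d=|e^Tx-k|$ as a sum of $\lfloor d/t_0\rfloor\le200/\varepsilon^2$ copies of $t_0$ and distinct smaller powers of two. The square roots of these summands add up to $O(\sqrt d)$. The theorem now follows from~\eqref{eq:sum}.
\end{proof}

Theorem~\ref{thm:sqrt} suggests replacing the square in~\eqref{eq:AL} by a square root. Let $\sigma_k(G)$ be the least $\sigma\ge0$ for which some $\lambda$ satisfies
\begin{equation}\label{eq:sigma}
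m_\ell+\lambda(k-\ell)+\sigma\sqrt{|\ell-k|}\ge m_k\qquad\text{for all }0\le\ell\le n.
\end{equation}
Since $0\le m_{\ell+1}-m_\ell\le\Delta$, moving $\lambda$ to the nearest point of $[0,\Delta]$ preserves~\eqref{eq:sigma}. So the least value exists and is attained with $\lambda\in[0,\Delta]$. We have $\sigma_k(G)=0$ exactly when the Lagrangian relaxation has no duality gap. This is the condition $A_k\le B_k$ of~\cite[Theorem~12]{BKPP}.

\begin{cor}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:sqrt}, suppose that the relaxation is exact. Then
\begin{itemize}
\item[(i)] $NM^2=\Omega(n\,\sigma_k(G)^2)$;
\item[(ii)] if $p\ge0$, then $NM^2=\Omega(m_k^2)$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), apply the theorem to a sparsest $\ell$-subgraph for each $\ell$. Exactness shows that~\eqref{eq:sigma} holds with $\sigma=CM\sqrt{N/n}$.

For (ii), the choice $x=e$ gives $0\le p(e)\le-\lambda(n-k)+CM\sqrt N$, so $\lambda\le CM\sqrt N/(\varepsilon n)$. The choice $x=0$ then gives $m_k<p(0)\le(1+1/\varepsilon)CM\sqrt N$.
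\end{proof}

\subsection{An expensive subgraph of the square grid}

We now construct instances with $\sigma_k(G)$ of order $n^{1/4}$. The two checkerboard patterns of a grid will compete for the optimum, and one will overtake the other exactly at cardinality $k$.

Let $t\ge1$ be an integer and $s=10t$. The \emph{core} consists of the points $(i,j)$ with $1\le i,j\le s$, where $i$ is the row. A core point is \emph{black} if $i+j$ is even and \emph{white} otherwise. We attach two kinds of whiskers:
\begin{itemize}
\item for $j=1,3,\dots,4t-1$, a \emph{long} whisker $\{(0,j),(-1,j)\}$ with black root $(1,j)$;
\item for $j=4t+2,4t+4,\dots,6t$, a \emph{short} whisker $\{(0,j)\}$ with white root $(1,j)$.
\end{itemize}
There are $2t$ long and $t$ short whiskers. Let $G_t$ be the subgraph of the square grid induced by these $n=s^2+5t$ points, and let $k=s^2/2+4t$.

\begin{lem}\label{lem:grid}
In $G_t$ we have
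\begin{itemize}
\item[(i)] $m_{k-i}\le2t-2i$ and $m_{k+i}\le2t+i$ for $0\le i\le t$;
\item[(ii)] $m_k=2t$.
\end{itemize}
\end{lem}

\begin{proof}
We first prove (i). The black points, the tips $(-1,j)$ and the short whiskers form a stable set of size $k-t$. Each of the $2t$ remaining whisker vertices adds two edges to it. The white points and the tips form a stable set of size $k-2t$. Each of the $3t$ remaining whisker vertices adds one edge to it.

For (ii), suppose that a set $S$ of size $k$ induces fewer than $2t$ edges. Let $S_0$ be its part in the core, so $|S_0|\ge s^2/2-t$. Divide the core into $5t$ strips, each formed by two rows $2a-1$ and $2a$. The vertical edges of a strip form a perfect matching. Hence a strip in which $S$ induces $g$ edges contains at most $s+g$ points of $S$.

Fewer than $2t$ strips contain an induced edge. The total excess of the strips over $s$ points is less than $2t$, so fewer than $3t$ strips contain fewer than $s$ points. Therefore some strip has $s$ points and no induced edge. In this strip, $S$ has one point per column and alternates between the two rows. So it consists of all black points or of all white points of the strip. Call that colour the \emph{leading colour}.

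If black leads, let $r=2$ and let $P$ be the edge set of the $4$-cycles on the squares $\{2a-1,2a\}\times\{2b-1,2b\}$. If white leads, let $r=1$ and let $P$ be the set of vertical edges inside the strips. In both cases $P$ is an $r$-regular spanning subgraph of the core. Down each column the edges lie alternately in $P$ and outside $P$, starting in $P$.

Call a core edge \emph{defective} if it is in $P$ and has no end in $S$, or if it is outside $P$ and has both ends in $S$. Let $\delta$ be the number of defective edges. Summing the identity $x_ux_v=x_u+x_v-1+(1-x_u)(1-x_v)$ over $P$ gives
\[
f(1_{S_0})=r\left(|S_0|-s^2/2\right)+\delta.
\]
For a whisker, let $\omega$ be the number of edges induced by $S$ that meet it, minus $r$ times the number of its vertices in $S$. Since $|S|-s^2/2=4t$,
\begin{equation}\label{eq:count}
f(1_S)=4rt+\delta+\sum_{\text{whiskers}}\omega .
\end{equation}

Suppose that $(1,j)\notin S$ and that no vertical core edge in column $j$ is defective. Then $(2,j)\in S$, $(3,j)\notin S$, and so on. Thus $S$ contains no point of this core column with the colour of $(1,j)$, and that colour cannot be leading. Consequently, $\delta$ is at least the number of roots of the leading colour that are missing from $S$.

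If black leads, every short whisker has $\omega\ge-2$. A long whisker has $\omega\ge-2$ if its root is in $S$, and $\omega\ge-3$ otherwise. So~\eqref{eq:count} gives $f(1_S)\ge8t-6t=2t$.

If white leads, every long whisker has $\omega\ge-1$. A short whisker has $\omega\ge0$ if its root is in $S$, and $\omega\ge-1$ otherwise. So~\eqref{eq:count} gives $f(1_S)\ge4t-2t=2t$.

Both cases contradict the choice of $S$. Together with (i), this proves (ii).
\end{proof}

\begin{cor}\label{cor:grid}
Let $t\ge4$. Every exact $c$-local relaxation for $(G_t,k)$ with $N$ qubits and range $M\ge1$ satisfies $NM^2=\Omega(n^{3/2})$. If its penalty has the form~\eqref{eq:AL}, then $NM^2=\Omega(n^4)$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:sqrt} applies with $\varepsilon=\frac14$ and $\Delta=4$. Add the inequalities~\eqref{eq:sigma} for $\ell=k-t$ and $\ell=k+t$. By Lemma~\ref{lem:grid}, we get $3t+2\sigma\sqrt t\ge4t$. Hence $\sigma_k(G_t)^2\ge t/4=\Omega(\sqrt n)$, and Corollary~\ref{cor:lower}(i) gives the first claim.

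For a penalty of the form~\eqref{eq:AL}, exactness at the cardinalities $k\pm1$ requires $\mu>2m_k-m_{k-1}-m_{k+1}\ge1$. Let $d=\lfloor n/4\rfloor$. Adding the bounds of Theorem~\ref{thm:sqrt} at the cardinalities $k\pm d$ gives $\mu d^2\le2CM\sqrt{Nd/n}$, which proves the second claim.
\end{proof}

The second claim covers every minor embedding of the quadratic and augmented Lagrangian relaxations whose chains are strong enough for the conclusion of Lemma~\ref{lem:chain} to hold.

\section{Exact relaxations with few qubits}\label{sec:upper}

In this section, $G$ is $c$-local of side $L$, with a given placement. We assume $1\le k\le n-1$ and put $\Delta=9c-1$. A multiplier will bring every infeasible vector to within $O(L)$ of $m_k$ or above it, and a counting network will supply the rest of the penalty.

\subsection{The Lagrangian part}

The bounds $0\le m_{\ell+1}-m_\ell\le\Delta$ imply that, for every $\lambda\in[0,\Delta]$ and every binary $x$,
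\begin{equation}\label{eq:lip}
f(x)+\lambda(k-e^Tx)\ge m_k-\Delta|e^Tx-k|.
\end{equation}
For a well-chosen multiplier, a standard splicing argument gives a second bound.

\begin{lem}\label{lem:gap}
There is $\lambda\in[0,\Delta]$ such that
\[
f(x)+\lambda(k-e^Tx)\ge m_k-10c^2L\qquad\text{for all }x\in\{0,1\}^n.
\]
It can be found from $O(1+\log L)$ exact solutions of the Lagrangian relaxation.
\end{lem}

\begin{proof}
Let $\mathcal L_\lambda(x)=f(x)+\lambda(k-e^Tx)$ and $\theta(\lambda)=\min_x\mathcal L_\lambda(x)$. The function $\theta$ is concave and piecewise linear. It increases for $\lambda\le0$, where $x=0$ is optimal, and decreases for $\lambda\ge\Delta$, where $x=e$ is optimal. Let $\lambda^*\in[0,\Delta]$ be a maximizer. Then $\mathcal L_{\lambda^*}$ has minimizers $x^-$ and $x^+$ with $e^Tx^-\le k\le e^Tx^+$.

List the vertices row by row. Let $x^i$ agree with $x^+$ on the first $i$ vertices and with $x^-$ on the others, and let $\bar x^i=x^++x^--x^i$. Only the edges crossing the $i$-th cut contribute differently to $f(x^i)+f(\bar x^i)$ and to $f(x^+)+f(x^-)$. Each of them changes the sum by at most one. By Lemma~\ref{lem:parts}(i),
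\[
\mathcal L_{\lambda^*}(x^i)+\mathcal L_{\lambda^*}(\bar x^i)\le2\theta(\lambda^*)+9c^2L,
\]
so $\mathcal L_{\lambda^*}(x^i)\le\theta(\lambda^*)+9c^2L$. The cardinality of $x^i$ changes by at most one with each $i$, so some $x^i$ is feasible. Hence $m_k\le\theta(\lambda^*)+9c^2L$.

The slopes of $\theta$ are at most $n\le cL^2$ in absolute value. Therefore any $\lambda\in[0,\Delta]$ within $1/L$ of a maximizer satisfies the claim. Bisection finds one, since a minimizer $x$ of $\mathcal L_\lambda$ gives the supergradient $k-e^Tx$ of $\theta$ at $\lambda$.
\end{proof}

\subsection{A counting network}

Like Lucas~\cite{Lucas}, we count the selected vertices along a hierarchy of squares. We express the count as a flow in base $4$, which will let us protect each digit according to its value. Enlarging $L$ by a factor less than two, we assume in this subsection that $L=2^h$.

The network is the square grid with nodes $(a,b)$, $1\le a,b\le2L-1$, with arcs directed towards increasing coordinates. Let $\nu(a)$ be the exponent of $2$ in $a$. Row $a$ and its arcs have \emph{level} $\nu(a)$, and column $b$ and its arcs have level $\nu(b)$. A \emph{$j$-centre} is a node with $\nu(a)=\nu(b)=j$. Each arc carries an integer \emph{digit} in $[-D,D]$, where $D=11c$. On an arc of level $j$, the digit counts units of size $4^j$.

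The cell $(i,i')$ of $G$ is assigned to the $0$-centre $(2i-1,2i'-1)$. The \emph{supply} $s_{ab}(x)$ is the sum of the $x_v$ in the cell assigned to $(a,b)$, and it is zero at all other nodes. Write
\[
k=\sum_{j=0}^hk_j4^j,\qquad 0\le k_j\le3\ \text{ for }j<h,\qquad0\le k_h\le c.
\]
For each $j$, one $j$-centre will be a \emph{sink} with $\kappa_{ab}=k_j$. All other nodes have $\kappa_{ab}=0$.

Let $H_{ab}$ be the outgoing minus the incoming horizontal digit at $(a,b)$, and define $W_{ab}$ in the same way for the vertical digits. Missing arcs count as zero. With $j=\min\{\nu(a),\nu(b)\}$, the \emph{imbalance} of the node is
\[
I_{ab}=4^{\nu(a)}H_{ab}+4^{\nu(b)}W_{ab}-s_{ab}(x)+4^j\kappa_{ab}.
\]
The \emph{node equations} are
\[
4^{-j}I_{ab}=0\ \text{ if }|\nu(a)-\nu(b)|\le1,\qquad H_{ab}=0\text{ and }W_{ab}=0\ \text{ otherwise.}
\]
They have bounded integer coefficients, and in both cases they imply $I_{ab}=0$.

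\begin{lem}\label{lem:flow}
The sinks can be chosen so that, for every feasible $x$, there are digits satisfying all node equations.
\end{lem}

\begin{proof}
We route the supply level by level. Suppose that every $j$-centre holds between $0$ and $c$ units of size $4^j$, and that there are $\lfloor k/4^j\rfloor$ units in total. This is true for $j=0$.

Let $j<h$. Every $(j+1)$-centre $(a,b)$ has the four children $(a\pm2^j,b\pm2^j)$, and these quadruples partition the $j$-centres. Call $(a-2^j,b-2^j)$ the \emph{collector}. Move the units of the other three children to it along lines of level $j$.

The collectors form a square array. Join them by a path that snakes through this array row by row along lines of level $j$. The last collector is the sink of level $j$; this choice does not depend on $x$. In the order of the path, each collector adds to its own units the remainder received from its predecessor. It writes the total as $4q+r$ with $0\le r\le3$, so that $q\le c$, and passes $r$ units to its successor. The last remainder equals $k_j$ and is absorbed by the sink.

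Each collector sends its other $4q$ units along its row to $(a-2^j,b)$. There they become $q$ units of size $4^{j+1}$ and follow column $b$ to $(a,b)$. This establishes the hypothesis for $j+1$. The unique $h$-centre is the sink of level $h$ and absorbs the last $k_h$ units.

An arc of level $j$ carries at most $c$ units on their way to a $j$-centre, $3c$ units on their way to a collector, $3$ units of remainder and $4c$ outgoing units. The total is at most $D$. Flow is conserved, and it starts, ends or turns only at nodes with $|\nu(a)-\nu(b)|\le1$. Hence all node equations hold.
\end{proof}

A violated equation at level $j$ can hide a miscount of order $4^j$. We therefore replace the lines of high level by many parallel tracks.

\begin{prop}\label{prop:shape}
Let $\phi$ be a concave non-decreasing function on $[0,\infty)$ with $\phi(0)=0$. There is a constant $C'$, depending only on $c$, with the following property. For every $\lambda\in\mathbb R$ and every $M\ge C'\max\{1,\phi(1)\}$, there is a relaxation of range $M$ on a crossbar of side
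\[
O\Big(L+\frac LM\sum_{j=0}^h2^{-j}\phi(4^j)\Big)
\]
whose penalty satisfies $p(x)\ge\lambda(k-e^Tx)+\phi(|e^Tx-k|)$ for all $x$.
\end{prop}

\begin{proof}
Let $\rho=\lfloor M/C_1\rfloor$, where the constant $C_1$ is fixed at the end, and let
\[
w_j=\max\left\{1,\left\lceil 5D\phi(4^j)/\rho\right\rceil\right\}.
\]
If $C'$ is large enough, then $\rho\ge1$ and $w_0=1$.

\emph{Tracks.} Replace every row and every column of level $j$ by $w_j$ consecutive tracks. There are $2^{h-j}$ rows of level $j$, so we obtain an array of cells with side
\begin{equation}\label{eq:side}
\sum_{j=0}^h2^{h-j}w_j\le2L+\frac{5DL}\rho\sum_{j=0}^h2^{-j}\phi(4^j).
\end{equation}
Each node becomes a rectangular block of cells. The block of a $0$-centre is a single cell, and it holds the corresponding variables $x_v$.

Every cell receives its own copies of the at most four digits at its node. A copy is represented as a sum of $2D$ bits minus $D$. We impose two kinds of equations.
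\begin{itemize}
\item Every cell in the block of $(a,b)$ has the node equations, written in its own copies. Their level is $\max\{\nu(a),\nu(b)\}$.
\item Consider an arc and a track of the row or column containing it. The cells of this track that hold a copy of the arc's digit are consecutive, and we require neighbouring copies to be equal. These \emph{copy equations} have the level of the arc.
\end{itemize}
Let $Q(x,y)$ be $\rho$ times the sum of the squared residuals of all equations. By Lemma~\ref{lem:flow}, $\min_yQ(x,y)=0$ for feasible $x$.

\emph{The size of the penalty.} Fix any $(x,y)$. For every row and every column of the network, choose one of its tracks uniformly and independently. Call an equation \emph{selected} if it is a node equation in a cell where two chosen tracks cross, or a copy equation along a chosen track. An equation of level $j$ is selected with probability at most $1/w_j$.

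Evaluate each $I_{ab}$ with the copies in the chosen cell of its block. For an arc $\alpha$ of level $j(\alpha)$, let $d_\alpha^{\rm tail}$ and $d_\alpha^{\rm head}$ be the two copies used. Summing the imbalances gives
\[
k-e^Tx=\sum_{a,b}I_{ab}-\sum_\alpha4^{j(\alpha)}\left(d_\alpha^{\rm tail}-d_\alpha^{\rm head}\right).
\]
If $I_{ab}\ne0$, a selected node equation at $(a,b)$ is violated. If the term of $\alpha$ is non-zero, a selected copy equation of $\alpha$ is violated. Different terms give different equations. Each term is at most $5D\cdot4^j$ in absolute value, where $j$ is the level of its equation.

The function $\phi$ is non-decreasing and subadditive. Writing $j(\xi)$ for the level of an equation $\xi$, we obtain
\[
\phi(|e^Tx-k|)\le\sum_{\xi\text{ violated and selected}}5D\,\phi(4^{j(\xi)}).
\]
Take expectations. Since all residuals are integers,
\[
\phi(|e^Tx-k|)\le\sum_{\xi\text{ violated}}\frac{5D\,\phi(4^{j(\xi)})}{w_{j(\xi)}}\le\sum_{\xi\text{ violated}}\rho\le Q(x,y).
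\]
Thus $f(x)+\lambda(k-e^Tx)+Q(x,y)$ is a relaxation with the required penalty.

\emph{The layout.} The QUBO $Q$ has $O(1)$ variables per cell, couples only equal or neighbouring cells, and has range $O(\rho)$. The couplers of $f$ may now be long. To shorten them, give each $x_v$ a cross of copies that runs along its two tracks of level $0$ as far as the next $0$-centre in each direction. Every cell meets $O(1)$ crosses. If $uv\in E$, the horizontal arm of $u$ and the vertical arm of $v$ share a cell, and we place the coupler there. Lemma~\ref{lem:chain}, applied to $f$ with $\gamma=\Delta$, shows that the penalty is unchanged.

We now have an $O(1)$-local relaxation with side~\eqref{eq:side} and range $O(\rho)$. Lemma~\ref{lem:crossbar} moves it to a crossbar, losing constant factors in side and range. The final range is at most $C_1\rho\le M$ for a suitable $C_1$ depending only on $c$.
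\end{proof}

All couplers in this construction are integers. The linear coefficients are $O(M+|\lambda|)$, so the construction does not hide large numbers there.

\subsection{The qubit cost of exactness}

Let $N_M(G,k)$ be the least number of qubits in an exact $c$-local relaxation of range $M$. Let $N_M^+(G,k)$ be the same minimum over relaxations with $p\ge0$.

\begin{thm}\label{thm:worst}
There are constants $M_0$ and $L_0$, depending only on $c$, such that for all $M\ge M_0$ and $L\ge L_0$:
\begin{itemize}
\item[(i)] $\max N_M(G,k)=\Theta(L^2+L^3/M^2)$;
\item[(ii)] $\max N_M^+(G,k)=\Theta(L^2+L^4/M^2)$.
\end{itemize}
The maxima are over all $c$-local graphs $G$ of side $L$ and all $1\le k\le n-1$. The upper bounds are attained on the crossbar, and the lower bounds hold for induced subgraphs of the square grid.
\end{thm}

\begin{proof}
We first prove (i). Take $\lambda$ from Lemma~\ref{lem:gap} and $\phi(d)=\min\{9cd,\,11c^2L\}$. By~\eqref{eq:lip} and Lemma~\ref{lem:gap}, the relaxation of Proposition~\ref{prop:shape} has $f(x)+p(x)\ge m_k+1$ for every infeasible $x$. Moreover,
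\[
\sum_j2^{-j}\phi(4^j)=\sum_j\min\{9c\,2^j,\ 11c^2L\,2^{-j}\}=O(\sqrt L).
\]
So the crossbar has side $O(L+L^{3/2}/M)$, which gives the upper bound. For the lower bound, take $G_t$ with $t=\lfloor(L-2)/10\rfloor$, and use Corollary~\ref{cor:grid} together with $N\ge n$.

For (ii), take $\lambda=0$ and $\phi(d)=9cd$. The penalty is non-negative, and the relaxation is exact by~\eqref{eq:lip}. Now $\sum_j2^{-j}\phi(4^j)=O(L)$, so the side is $O(L+L^2/M)$. For the lower bound, take the full $L\times L$ grid and $k=\lfloor3n/4\rfloor$. The grid has a matching with $\lfloor n/2\rfloor$ edges, so $m_k\ge\lfloor n/2\rfloor-(n-k)=\Omega(L^2)$. Apply Corollary~\ref{cor:lower}(ii) and $N\ge n$.
\end{proof}

The same two tools nearly determine the cost of each instance.

\begin{thm}\label{thm:instance}
Let $G$ be $c$-local of side $L$, with $n\ge\max\{\varepsilon L^2,100/\varepsilon^2\}$ vertices. Let $\varepsilon n\le k\le(1-\varepsilon)n$, $M\ge M_0$ and $\sigma=\sigma_k(G)$. Then
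\[
N_M(G,k)=\Omega\Big(n+\frac{n\sigma^2}{M^2}\Big)\qquad\text{and}\qquad N_M(G,k)=O\Big(n+\frac{n\sigma^2\log^2n}{M^2}\Big).
\]
\end{thm}

\begin{proof}
The lower bound follows from Corollary~\ref{cor:lower}(i) and $N\ge n$. For the upper bound, take $\lambda\in[0,\Delta]$ satisfying~\eqref{eq:sigma}, and let $\phi(d)=\min\{9cd,\,1+\sigma\sqrt d\}$. By~\eqref{eq:sigma} and~\eqref{eq:lip}, the relaxation of Proposition~\ref{prop:shape} is exact. We have $\sum_{j=0}^h2^{-j}\phi(4^j)\le2+(h+1)\sigma$. Since $L^2=O(n)$ and $h=O(\log n)$, the bound follows.
\end{proof}

Theorem~\ref{thm:instance} is an existence statement. We do not claim that $\sigma_k(G)$ or its multiplier can be computed efficiently.

\subsection{Discussion}

Table~\ref{tab:cost} evaluates the worst-case bounds at the two ends of the trade-off, for lattice graphs with $n=\Theta(L^2)$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
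\hline
Penalty & Qubits at range $M_0$ & Range with $O(n)$ qubits\\
\hline
Of the form~\eqref{eq:AL} & $\Omega(n^4)$ & $\Omega(n^{3/2})$\\
Non-negative & $\Theta(n^2)$ & $\Theta(n^{1/2})$\\
Arbitrary & $\Theta(n^{3/2})$ & $\Theta(n^{1/4})$\\
\hline
\end{tabular}
\caption{Worst-case cost of an exact $c$-local relaxation of~\eqref{SkS}.}
\label{tab:cost}
\end{table}

The last two rows quantify the benefit of a multiplier. A non-negative penalty must outweigh the whole objective, which can have order $n$. With a multiplier, only a duality gap of order $\sqrt n$ remains. On $G_t$, this gap has to be closed within about $\sqrt n$ of the target cardinality, and the square-root law then forces $M\sqrt{N/n}=\Omega(n^{1/4})$.

\section{Conclusions}

We have shown how far the relaxations of~\cite{BKPP} can be improved on graphs that fit two-dimensional hardware. At constant range, a multiplier and a counting network give exactness with $O(L^3)$ qubits, compared with order $L^4$ for a clique embedding of a full lattice. No relaxation that preserves the objective on feasible vectors does asymptotically better in the worst case. In particular, no penalty can be exact on all these graphs while keeping both the linear size and the bounded couplers of the Lagrangian relaxation.

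Our results concern minimizers and say nothing about annealing times. The constants in the construction are large, and we have run no experiments, so we claim no advantage on current devices.

Two questions remain open. The first is whether the factor $\log^2n$ in Theorem~\ref{thm:instance} can be removed. It arises because, for a square-root penalty, every level of the network takes the same total width. The second is the correct form of the square-root law when $k=o(n)$.

\end{document}
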